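\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\dd{\mathrm{d}}
\newcommand\ii{\mathrm{i}}
\newcommand\av[1]{\langle#1\rangle}
\newcommand\Ord{\mathrm{O}}
\newcommand\eps{\varepsilon}
\newcommand\err{\mathcal{E}}
\newcommand\ind{\mathbf{1}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand\pf{\noindent\textit{Proof.}\ }
\newcommand\done{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A uniform error bound for the spectra of random graphs\\
with arbitrary expected degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the random graph with $n$ vertices, arbitrary positive expected degrees, and independent Poisson edge multiplicities. Nadakuditi and Newman found that, in the limit of large size and large degrees, its spectral density is the free multiplicative convolution of the degree distribution with a semicircle. We prove a version of this law for every finite network. The Kolmogorov distance between the convolution and the mean spectral distribution of the adjacency or modularity matrix is at most $C(c/k_{\min}^2+1/n)$, where $c$ and $k_{\min}$ are the average and smallest expected degrees and $C$ is an absolute constant. The degrees need not grow with~$n$, and their upper tail is unrestricted. We prove a matching lower bound when $c\ge1$ and the degrees lie within a bounded ratio of one another. We also show that the distance can stay bounded away from zero even though all expected degrees diverge, whereas it vanishes for large $n$ whenever almost all of them are large compared with~$\sqrt c$.
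\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a network are usually interpreted by comparing them with those of a random network having similar degrees. The standard model for this purpose is the random graph with given expected degrees~\cite{CL}, whose spectrum was calculated by Nadakuditi and Newman~\cite{NN}. Their principal result is that the spectral density of both the adjacency matrix and the modularity matrix is
\begin{equation}
\rho=p\boxtimes\rho_c,\qquad
\rho_c(x)=\frac1{2\pi}\sqrt{4c-c^2x^2},
\label{eq:NN}
\end{equation}
where $p$ is the distribution of expected degrees, $c$ is its mean, and $\boxtimes$ denotes free multiplicative convolution.

Equation~\eqref{eq:NN} describes a limit in which the size and the degrees both diverge. The networks to which one wants to apply it are finite, their typical degrees are moderate, and their largest degrees may exceed the typical ones by orders of magnitude. It is therefore natural to ask how accurate the formula is, and which features of the degree sequence its accuracy depends on.

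In this paper we bound the error for every size $n$ and every sequence of positive expected degrees, in the Poisson model used in Ref.~\cite{NN}. We show three things. (1)~The mean fraction of eigenvalues below any given point differs from the prediction of Eq.~\eqref{eq:NN} by at most $C(c/k_{\min}^2+1/n)$, where $k_{\min}$ is the smallest expected degree and $C$ is an absolute constant. (2)~When $c\ge1$ and the degrees lie within a bounded ratio, the largest such difference has exact order $1/c+1/n$. (3)~For widely spread degrees the scale $\sqrt c$ in the upper bound is real: the error need not be small when all degrees are large, unless they are also large on this scale.

Much is already known about Eq.~\eqref{eq:NN} as a limit theorem. Dembo, Lubetzky, and Zhang~\cite{DLZ} proved it for the configuration model under moment conditions, and Chakrabarty \textit{et al.}~\cite{CHHS} for graphs with independent edges. Cipriani \textit{et al.}~\cite{CHMS} treated a related heavy-tailed model, and Avena \textit{et al.}~\cite{AHM} the limit at bounded degree. For homogeneous networks the correction of order $1/c$ was calculated by Rodgers and Bray~\cite{RB} and established for moments by Enriquez and M\'enard~\cite{EM}, and G\"otze and Tikhomirov~\cite{GT} proved the rate $1/n$ for Wigner matrices. Quantitative local laws exist for homogeneous sparse graphs~\cite{EKYY,LS}, for graphs with given expected degrees~\cite{AC}, and for deformed sparse matrices~\cite{LY}. They resolve finer scales than we do, but they lose factors that grow with $n$, need degrees that grow with $n$, and restrict the inhomogeneity. Two recent works relax some of these conditions. Cipolloni, Erd\H{o}s, and Henheik~\cite{CEH} allow arbitrary deformations of a non-sparse Wigner matrix, and Bourgade \textit{et al.}~\cite{BCHHK} prove an energy-averaged local law, with error $o(1)$, for homogeneous graphs of slowly diverging degree. Our bound differs from all of these in holding down to bounded degree, uniformly over degree sequences, with no logarithmic loss. The techniques we borrow are credited where they are used.

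\section{The model}

Let $n\ge2$, let $k_1,\dots,k_n$ be any positive numbers, and let $p$ be their empirical distribution and $c$ their mean. The adjacency matrix $A$ is symmetric, and its elements $A_{ij}$ with $i\le j$ are independent Poisson variables with means
\begin{equation}
\mu_{ij}=\frac{k_ik_j}{nc}.
\end{equation}
Row $i$ thus has expected sum $k_i$. The modularity matrix is $B=A-\E A$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and reserve angle brackets for averages over vertices, so that $c=\av k$.

For a real symmetric matrix $M$, let $F_M(x)$ be the fraction of its eigenvalues that are at most~$x$. We will often use the rank inequality~\cite{BS}
\begin{equation}
|F_M(x)-F_{M'}(x)|\le\operatorname{rank}(M-M')/n .
\label{eq:rank}
\end{equation}
Let $F$ be the distribution function of $p\boxtimes\rho_c$. We measure the error in Eq.~\eqref{eq:NN} by the Kolmogorov distance
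\begin{equation}
d_K=\sup_x\,|\E F_B(x)-F(x)|.
\end{equation}
This distance requires no choice of scale for the eigenvalues, which is useful when the degrees have no single scale.

The degree sequence enters our upper bound through one number. Let $\delta$ be the smallest number in $[1/n,1]$ such that at most $\delta n$ vertices have $c/k_i^2>\delta$. Clearly
\begin{equation}
\delta\le\frac c{k_{\min}^2}+\frac1n ,
\end{equation}
but $\delta$ also allows us to disregard a few vertices of very low degree.

\section{Spectrum of the modularity matrix}
\label{sec:mod}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every $n\ge2$ and all positive expected degrees,
\begin{equation}
d_K\le C\delta\le C\biggl(\frac c{k_{\min}^2}+\frac1n\biggr),
\qquad
\sup_x\|F_B(x)-F(x)\|_2\le C\delta\log\frac2\delta .
\end{equation}
\end{theorem}

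We prove it by turning the multiplicative problem into an additive one. Let $S$ be the diagonal matrix with elements $\sqrt c/k_i$ and put $W=S^{1/2}BS^{1/2}$. Up to a constant factor this is the normalized modularity matrix of Ref.~\cite{NN}, and all its elements have variance $1/n$. Since $W-xS=S^{1/2}(B-x)S^{1/2}$, Sylvester's law of inertia gives
\begin{equation}
F_B(x)=F_{W-xS}(0).
\label{eq:inertia}
\end{equation}
(This congruence is classical. It is applied to the edges of free convolutions in Ref.~\cite{KSY}.)

The same identity holds for the free convolutions. For a real diagonal matrix $V$ with elements $v_i$, let $F^\boxplus_V$ be the distribution function of the free additive convolution of the empirical distribution of the $v_i$ with the semicircle law of variance one. Its Stieltjes transform $m_0(z)=\int\dd F_V^\boxplus(x)/(x-z)$ satisfies Pastur's equation
\begin{equation}
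m_0(z)=\Bigl\langle\frac1{v-z-m_0(z)}\Bigr\rangle ,\qquad \Im z>0,
\label{eq:pastur}
\end{equation}
and it has a density bounded by $1/\pi$~\cite{Pastur,Biane}. Now repeat each element of $S$ a total of $N$ times to form $S_N$, and let $W_N$ be a Gaussian orthogonal matrix of size $nN$ with off-diagonal variance $1/(nN)$. As $N\to\infty$, asymptotic freeness (Ref.~\cite{AGZ}, Section~5.4) says that the spectral distributions of $S_N^{-1/2}W_NS_N^{-1/2}$ and $W_N-xS_N$ converge weakly to $F$ and $F^\boxplus_{-xS}$ respectively. Applying Eq.~\eqref{eq:inertia} to these matrices, we get
\begin{equation}
F(x)=F^\boxplus_{-xS}(0)
\label{eq:freeinertia}
\end{equation}
at all continuity points of $F$. The right-hand side is Lipschitz in $x$, by Weyl's inequality and the bound on the density. Hence $F$ is continuous and Eq.~\eqref{eq:freeinertia} holds everywhere.

We have no control over the matrix $-xS$, so we need an estimate that is uniform in the diagonal term.

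\begin{theorem}
\label{thm:add}
Let $1/n\le\delta\le1$. Let $W$ be a real symmetric $n\times n$ matrix whose elements on and above the diagonal are independent and satisfy
\begin{equation}
\E W_{ij}=0,\qquad \E W_{ij}^2=\frac1n,\qquad
\E|W_{ij}|^q\le K_q\frac{\delta^{q/2-1}}n\quad\text{for all }q\ge2 .
\label{eq:moments}
\end{equation}
Then for every deterministic real diagonal matrix $V$,
\begin{equation}
|\E F_{V+W}(0)-F_V^\boxplus(0)|\le C\delta,\qquad
\|F_{V+W}(0)-F_V^\boxplus(0)\|_2\le C\delta\log\frac2\delta,
\end{equation}
where $C$ depends only on the constants $K_q$.
\end{theorem}

We prove this in Section~\ref{sec:res}. To deduce Theorem~\ref{thm:main}, call vertex $i$ exceptional if $c/k_i^2>\delta$. In our network $W_{ij}=(A_{ij}-\mu_{ij})/\sqrt{n\mu_{ij}}$, and $n\mu_{ij}\ge1/\delta$ if neither $i$ nor $j$ is exceptional. For $q\ge2$, a Poisson variable of mean $\mu$ has $q$th absolute central moment at most $C_q(\mu+\mu^{q/2})$, so for these pairs
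\begin{equation}
\E|W_{ij}|^q\le C_q\bigl[n^{-1}(n\mu_{ij})^{1-q/2}+n^{-q/2}\bigr]
\le2C_q\,\delta^{q/2-1}/n .
\end{equation}
We replace the elements in the exceptional rows and columns, symmetrically, by independent centered Gaussians of variance $1/n$. The new matrix obeys Eq.~\eqref{eq:moments} with absolute constants and differs from $W$ by a matrix of rank at most $2\delta n$. Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:add} with $V=-xS$, together with Eqs.~\eqref{eq:rank}, \eqref{eq:inertia}, and~\eqref{eq:freeinertia}.

\subsection{Examples}

For the Poisson random graph, in which every $k_i=c$, the theorem puts the mean spectrum within $C(1/c+1/n)$ of the semicircle. We may hold $c$ fixed as $n\to\infty$, or let it grow at any rate.

If the degrees take two values $k_-\le k_+$, the error is at most $C(k_+/k_-^2+1/n)$, whatever their proportions. The support of $p\boxtimes\rho_c$ can split as the parameters vary~\cite{DLZ}, and the bound is uniform through this transition.

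For the power-law sequence $k_i=k_{\min}(n/i)^{1/(\tau-1)}$ with exponent $\tau>2$ we have $c\le k_{\min}(\tau-1)/(\tau-2)$, and so
\begin{equation}
d_K\le C\biggl(\frac{\tau-1}{\tau-2}\,\frac1{k_{\min}}+\frac1n\biggr).
\end{equation}
This includes the range $2<\tau\le3$, where the variance of the degrees diverges, and it needs no cutoff on the hubs.

Finally, take any sequence of networks with $n\to\infty$ in which $k_i/\sqrt c\to\infty$ in probability for a uniformly chosen vertex~$i$. Then $\delta\to0$, so $d_K\to0$. Applying the second bound of the theorem at finitely many quantiles of $F$ shows that $\sup_x|F_B(x)-F(x)|\to0$ in probability as well. No limiting degree distribution need exist.

\section{The resolvent and the counting function}
\label{sec:res}

We turn to the proof of Theorem~\ref{thm:add}. Let $G=(V+W-z)^{-1}$ and $m=n^{-1}\tr G$. A real part of $z$ can be absorbed into $V$, so we take $z=\ii\eta$ with $\eta>0$. On functions of $z$, a prime denotes the derivative. Constants never depend on $n$, $\delta$, $V$, or $\eta$.

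\subsection{The self-consistent equation}

Define
\begin{equation}
g_i=\frac1{v_i-z-m_0},\quad b=\eta+\Im m_0,\quad \gamma_i=bg_i,\quad
\beta=1-\av{g^2},\quad \theta_i^2=|\gamma_i|^2+\frac\eta b .
\end{equation}
Then $|\gamma_i|\le1$ and $\Im g_i=b|g_i|^2$. The imaginary part of Eq.~\eqref{eq:pastur} gives $\av{|g|^2}=1-\eta/b$, and in particular $|m_0|\le1$.

The number $\beta$ measures the stability of Eq.~\eqref{eq:pastur}. It can be very small, and we will have to divide by it, so we need to know which quantities are equally small. From $g_i^2=|g_i|^2+2\ii g_i^2\bar\gamma_i$ we obtain
\begin{equation}
\beta=\frac\eta b-2\ii\av{g^2\bar\gamma},\qquad
\Re\beta=\frac\eta b+2\av{|g|^2|\gamma|^2}.
\end{equation}
Since also $\gamma_i-\bar\gamma_i=2\ii|\gamma_i|^2$, it follows that
\begin{equation}
\av{|g|^2\theta^2}\le|\beta|,\qquad
\av{|g|^2|\gamma|^2}\le\tfrac12|\beta|,\qquad
|\av{g^2\bar\gamma}|\le\tfrac12|\beta|,\qquad
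|\av{g^2\gamma}|\le\tfrac32|\beta| .
\label{eq:stab}
\end{equation}

Differentiating Eq.~\eqref{eq:pastur} gives $1+m_0'=1/\beta$ and $g_i'=g_i^2/\beta$. Thus $\dd b/\dd\eta=\Re(1/\beta)>0$, while $b/\eta$ decreases with $\eta$ because $m_0$ is a Stieltjes transform. Our small parameter will be
\begin{equation}
\eps=\sqrt{\frac\delta{\eta b}} .
\end{equation}
It decreases continuously from $\infty$ to $0$ as $\eta$ increases, and for $\lambda\ge1$
\begin{equation}
b(\eta)\le b(\lambda\eta)\le\lambda b(\eta),\qquad
\eps(\lambda\eta)\le\lambda^{-1/2}\eps(\eta).
\label{eq:mono}
\end{equation}

\subsection{Removing a vertex}

Fix a vertex $i$. Let $G^{(i)}$ be the resolvent with row and column $i$ removed, padded with zeros, and let $m^{(i)}=n^{-1}\tr G^{(i)}$. Let $w$ be column $i$ of $W$ with its diagonal element set to zero, and let $\E_i$ denote the average over row and column $i$ alone. The Schur complement formula reads
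\begin{equation}
G_{ii}=\frac1{v_i-z-\Sigma_i},\qquad G-G^{(i)}=G_{ii}\,ff^T,
\end{equation}
where $\Sigma_i=w^TG^{(i)}w-W_{ii}$ and $f=e_i-G^{(i)}w$. We measure fluctuations in units of $b$, putting
\begin{equation}
U=\frac{m-m_0}b,\quad U_i=\frac{m^{(i)}-m_0}b,\quad \Delta_i=U-U_i,\quad
Z_i=\frac{\Sigma_i-m^{(i)}}b,\quad \xi_i=U_i+Z_i .
\end{equation}
Note that $\E_iZ_i=0$. We also need
\begin{equation}
r_i=\frac{G_{ii}}{g_i}=\frac1{1-\gamma_i\xi_i},\qquad
t_i=1+\Im\xi_i=\frac{\eta|f|^2}b,\qquad
Y_i=\frac{f^Tf}{nb^2}=\frac{1+w^T(G^{(i)})^2w}{nb^2}.
\label{eq:rtY}
\end{equation}
Since $|G_{ii}|\le1/(bt_i)$ and $r_i=1+b\xi_iG_{ii}$, we have
\begin{equation}
|r_i|\le1+|\xi_i|/t_i .
\label{eq:r}
\end{equation}
The trace norm of $G-G^{(i)}$ is $|G_{ii}|bt_i/\eta=|\gamma_ir_i|t_i/\eta$. Hence, with $h_i=|\gamma_i|(1+2|\xi_i|)$,
\begin{equation}
\|G-G^{(i)}\|_{\rm tr}\le\frac{\min(1,h_i)}\eta,\qquad
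|\Delta_i|\le\eps^2\min(1,h_i),\qquad
\Delta_i=\gamma_ir_iY_i=\gamma_iY_i+\gamma_i\xi_i\Delta_i .
\label{eq:delta}
\end{equation}
Expanding $r_i$ gives $G_{ii}-g_i=bg_i^2(\xi_i+\gamma_i\xi_i^2+\gamma_i^2\xi_i^3r_i)$. We average over $i$ and use $\xi_i=U+Z_i-\Delta_i$ to get the exact equation
\begin{equation}
\beta U=\bigl\langle g^2\,(Z-\Delta+\gamma\xi^2+\gamma^2\xi^3r)\bigr\rangle .
\label{eq:master}
\end{equation}

\begin{lemma}
\label{lem:Z}
If $\eps\le1$, then on the event $|U_i|\le1$ we have $\E_i|Z_i|^q\le C_q\eps^q$ for every $q\ge1$.
\end{lemma}

\pf We may take $q\ge2$. Condition on $M=G^{(i)}$ and put $\sigma^2=n^{-1}\tr MM^*=\Im m^{(i)}/\eta\le2b/\eta$. Each of $\sqrt\delta\,\sigma$, $\delta\|M\|$, and $\sqrt\delta$ is at most $2b\eps$, so it is enough to bound $\|bZ_i\|_q$ by a multiple of their sum. We use Rosenthal's inequality: independent centered vectors $X_j$ in a Hilbert space satisfy $\E|\sum X_j|^q\le C_q[(\sum\E|X_j|^2)^{q/2}+\sum\E|X_j|^q]$~\cite{Pinelis}.

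By Eq.~\eqref{eq:moments} every element of $W$, and in particular $W_{ii}$, has $L^q$ norm $\Ord(\sqrt\delta)$. For the diagonal part of the quadratic form, Rosenthal's inequality gives
\[
\E_i\Bigl|\sum_{j\ne i}M_{jj}(w_j^2-1/n)\Bigr|^q
\le C_q\bigl[(\delta\sigma^2)^{q/2}+\delta\sigma^2(\delta\|M\|)^{q-2}\bigr].
\]
The off-diagonal part $M^\circ$ has $\|M^\circ\|\le2\|M\|$. The decoupling inequality (Ref.~\cite{Vershynin}, Theorem~6.1.1) gives $\|w^TM^\circ w\|_q\le8\|\tilde w^TM^\circ w\|_q$, where $\tilde w$ is an independent copy of $w$. We apply Rosenthal's inequality in $\tilde w$ and then in $w$:
\[
\E|\tilde w^TM^\circ w|^q\le C_q\delta^{q/2}\,\E|M^\circ w|^q
\le C_q'\delta^{q/2}\bigl[\sigma^q+\sigma^2(\sqrt\delta\,\|M\|)^{q-2}\bigr].
\]
Both bounds have the required size. \done

\subsection{Averaging the equation}

We now multiply Eq.~\eqref{eq:master} by a function of $U$ and take expectations, in the spirit of the recursive moment estimates of Ref.~\cite{LS}. The contribution of vertex $i$ to the error will either carry a factor $\theta_i^2$, or equal $\gamma_i$ or $\bar\gamma_i$ times a number independent of $i$. In both cases Eq.~\eqref{eq:stab} supplies a factor $\beta$. This is a scalar counterpart of the cancellation found at cusps by Erd\H{o}s, Kr\"uger, and Schr\"oder~\cite{EKS}.

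Let $\kappa_{ij}=\E W_{ij}^4-3/n^2$ for $i\ne j$ and $\kappa_{ii}=0$, so that $|\kappa_{ij}|\le C\delta/n$. The leading term in the mean of $U$ will come from
\begin{equation}
T=\frac1{n\beta b}\Bigl[\av{g^3}\,m'+\sum_{ij}\kappa_{ij}g_i^3g_j^2\Bigr].
\end{equation}
By Eq.~\eqref{eq:stab}, $|\av{g^3}|\le3|\beta|/(2b)$ and $\av{|g|^3}\le\av{|g|^4}^{1/2}\le|\beta|^{1/2}/b$. Also $|\beta|\ge\eta/b$ and $|m'|\le\Im m/\eta$. Therefore
\begin{equation}
|T|\le C\eps^2\qquad\text{whenever }|U|\le1 .
\label{eq:T}
\end{equation}

\begin{lemma}
\label{lem:main}
Suppose that $\eps\le\frac1{10}$ and $\E t_i^{-4}\le L$ for all $i$. Let $\phi$ be a smooth complex-valued function supported in the disk $|u|\le\frac1{10}$, and let $J$ be the indicator that $U$ is within distance $2\eps^2$ of its support. Then
\begin{equation}
\bigl|\E[(U-T)\phi(U)]\bigr|\le2\,\E\bigl[|U|^2|\phi(U)|\bigr]+C\err,\qquad
\err=\eps^2\,\E\bigl[(|U|+\eps^2)J\bigr]+\eps^3|\phi(0)|+\eps^{12},
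\end{equation}
where $C$ depends only on $\phi$, $L$, and the $K_q$.
\end{lemma}

\pf Let $J_i$ be the indicator that $U_i$ is within $\eps^2$ of the support. It does not depend on row $i$. Since $|\Delta_i|\le\eps^2$, we have $J_i\le J$, and $\phi$ and its derivatives vanish on the segment from $U_i$ to $U$ unless $J_i=1$. When $J=1$, both $|U|$ and all the $|U_j|$ are below $\frac14$, and $h_i\le2|\gamma_i|(1+|Z_i|)$.

\textit{Negligible terms.} Let $P_i$ be any fixed power of $1+|Z_i|$. The following three quantities have expectation $\Ord(\err)$:
\begin{gather}
\eps^2(|U_i|+\eps^2+|Z_i|^2)P_iJ_i,\label{eq:N1}\\
(\eps+|Z_i|)^3P_i\,\bigl(|\phi(U)|+|\phi(U_i)|\bigr),\label{eq:N2}\\
(1+|r_i|^2)P_i\,\ind\{|Z_i|>\tfrac14\}\,J .\label{eq:N3}
\end{gather}
For the first, apply $\E_i$ and Lemma~\ref{lem:Z}. For the second, do the same after using $|\phi(U)|+|\phi(U_i)|\le C(|\phi(0)|+|U_i|+\eps^2)J_i$. For the third, use Eq.~\eqref{eq:r}, bound $\ind\{|Z_i|>\frac14\}J$ by $(4|Z_i|)^{12}\ind\{|U_i|\le1\}$, and apply the Cauchy--Schwarz inequality with $\E t_i^{-4}\le L$.

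Next put $\Lambda=n^{-1}\sum_j|G_{jj}^2-g_j^2|=\av{|g|^2|r^2-1|}$. If $J=1$ and $|Z_j|\le\frac14$, then $|\xi_j|\le\frac12$, $|r_j|\le2$, and $|r_j^2-1|\le6|\xi_j|$. Since $\av{|g|^2}\le1$, the three bounds above imply
\begin{equation}
\eps^4\,\E[(1+\Lambda)J]+\eps^2\,\E[\Lambda|\phi(U)|]\le C\err .
\label{eq:N4}
\end{equation}

\textit{Conditional moments.} For symmetric matrices $M,\tilde M$ let
\[
Q_i(M,\tilde M)=\frac2{n^2}\tr M\tilde M+\sum_j\kappa_{ij}M_{jj}\tilde M_{jj},
\qquad\text{so that}\qquad
|Q_i(M,\tilde M)|\le\frac{C\delta}n\|M\|\,\|\tilde M\|_{\rm tr}.
\]
The usual formula for the covariance of two quadratic forms gives
\[
b^2\,\E_iZ_i^2=1/n+Q_i(G^{(i)},G^{(i)}),\qquad
nb^3\,\E_i[Z_iY_i]=Q_i\bigl(G^{(i)},(G^{(i)})^2\bigr).
\]
In these, and in $nb^2\E_iY_i=1+n^{-1}\tr(G^{(i)})^2$, we replace $G^{(i)}$ by $G$ using Eq.~\eqref{eq:delta}. For every value of row $i$ this yields
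\begin{align}
\E_iY_i&=\frac{1+m'}{nb^2}+\Ord(\eps^4h_i),\label{eq:EY}\\
\E_iZ_i^2&=\frac{1+2m'}{nb^2}+\frac1{b^2}\sum_j\kappa_{ij}g_j^2
+\Ord\Bigl(\eps^4h_i+\frac\eta b\eps^2\Lambda\Bigr),\label{eq:EZZ}\\
\E_i[Z_iY_i]&=R+\Ord\Bigl(\eps^6h_i+\frac\eta b\eps^4(1+\Lambda)\Bigr),
\qquad R=\frac{2\tr G^3}{n^3b^3}.\label{eq:EZY}
\end{align}
In the last line the terms containing $\kappa_{ij}$ were moved into the error by means of $|(G^2)_{jj}|\le|G_{jj}|/\eta$ and $n^{-1}\sum_j|G_{jj}|^2\le1+\Lambda$. Equation~\eqref{eq:EZY} also holds for $\E_i[Z_i\bar Y_i]$, with $R$ replaced by $\tilde R=2\tr G\bar G^2/(n^3b^3)$. Neither $R$ nor $\tilde R$ depends on $i$. When $J=1$ we have $n^{-1}\tr GG^*\le2b/\eta$, and hence
\begin{equation}
|R|,|\tilde R|\le4\eps^4,\qquad (1+|m'|)/(nb^2)\le3\eps^2 .
\label{eq:R}
\end{equation}
We can now treat the four terms of Eq.~\eqref{eq:master} in turn.

\textit{First term.} We have $\E[Z_i\phi(U_i)]=0$. By Taylor's theorem and Eq.~\eqref{eq:delta},
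\[
\phi(U)-\phi(U_i)=\gamma_iY_i\,\partial\phi(U_i)+\bar\gamma_i\bar Y_i\,\bar\partial\phi(U_i)
+\Ord\bigl((\eps^2|\gamma_i\xi_i|h_i+\eps^4h_i^2)J_i\bigr),
\]
where $\partial,\bar\partial$ are the derivatives in $u$ and $\bar u$. The remainder times $|Z_i|$ is at most a multiple of $|\gamma_i|^2$ times~\eqref{eq:N1}. In the other terms we apply $\E_i$ and use Eqs.~\eqref{eq:EZY} and~\eqref{eq:N4}. We then move the argument of the derivatives from $U_i$ to $U$, at cost $\Ord(|\gamma_i|\eps^6h_iJ_i)$. The result is
\begin{equation}
\E[Z_i\phi(U)]=\gamma_i\,\E[R\,\partial\phi(U)]+\bar\gamma_i\,\E[\tilde R\,\bar\partial\phi(U)]+\Ord(\theta_i^2\err).
\label{eq:term1}
\end{equation}
Both expectations on the right are independent of $i$, and they are $\Ord(\err)$ by Eq.~\eqref{eq:R}.

\textit{Second term.} Equation~\eqref{eq:delta} gives
\[
\Delta_i\phi(U)=\gamma_iY_i\phi(U_i)+\Ord\bigl(\eps^2|\gamma_i\xi_i|h_i|\phi(U_i)|+\eps^4h_i^2J_i\bigr).
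\]
The remainder has mean $\Ord(|\gamma_i|^2\err)$ by~\eqref{eq:N1} and~\eqref{eq:N2}. We apply $\E_i$, use Eq.~\eqref{eq:EY}, and restore $\phi(U)$, at total cost $\Ord(|\gamma_i|\eps^4h_iJ_i)$. Thus
\begin{equation}
\E[\Delta_i\phi(U)]=\gamma_i\,\E\Bigl[\frac{1+m'}{nb^2}\phi(U)\Bigr]+\Ord(|\gamma_i|^2\err).
\end{equation}

\textit{Third term.} In $\xi_i^2\phi(U)$ we replace $\phi(U)$ by $\phi(U_i)$, at cost $\Ord(\eps^2|\xi_i|^2h_iJ_i)$. Applying $\E_i$ then gives $(U_i^2+\E_iZ_i^2)\phi(U_i)$. By Lemma~\ref{lem:Z} this differs from $(U^2+\E_iZ_i^2)\phi(U)$ by $\Ord(\eps^2(|U_i|+\eps^2)h_iJ_i)$. Both costs have mean $\Ord(|\gamma_i|\err)$ by~\eqref{eq:N1}. Equations~\eqref{eq:EZZ} and~\eqref{eq:N4} now give
\begin{equation}
\gamma_i\,\E[\xi_i^2\phi(U)]=\gamma_i\,\E\Bigl[\Bigl(U^2+\frac{1+2m'}{nb^2}
+\frac1{b^2}\sum_j\kappa_{ij}g_j^2\Bigr)\phi(U)\Bigr]+\Ord(\theta_i^2\err).
\end{equation}

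\textit{Fourth term.} If $\phi(U)\ne0$ and $|Z_i|\le\frac14$, then $|\xi_i^3r_i|\le8|U|^3+8(\eps^2+|Z_i|)^3$ and $8|U|^3\le|U|^2$. Using~\eqref{eq:N2} in this case and~\eqref{eq:N3} when $|Z_i|>\frac14$, we get
\begin{equation}
\E|\gamma_i^2\xi_i^3r_i\phi(U)|\le|\gamma_i|^2\bigl(\E[|U|^2|\phi(U)|]+C\err\bigr).
\label{eq:term4}
\end{equation}

We substitute Eqs.~\eqref{eq:term1}--\eqref{eq:term4} into Eq.~\eqref{eq:master}. The terms containing $1/(nb^2)$ or $\kappa_{ij}$ add up to $\beta\,\E[T\phi(U)]$. By Eq.~\eqref{eq:stab}, the terms quadratic in $U$ total at most $(\frac32+\frac12)|\beta|\,\E[|U|^2|\phi(U)|]$, and the rest are $\Ord(|\beta|\err)$. Dividing by $\beta$ proves the lemma. \done

\subsection{The Stieltjes transform}

The hypothesis on $t_i$ in Lemma~\ref{lem:main} can be verified by lowering $\eta$ in geometric steps, a device used for Wigner matrices by Cacciapuoti, Maltsev, and Schlein~\cite{CMS}. To state the outcome, define
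\begin{equation}
\Phi(z)=\frac{\beta-1-\log\beta}{2n}+\frac1{4n}\sum_{ij}\kappa_{ij}g_i^2g_j^2 ,
\end{equation}
with the principal branch of the logarithm. Since $\Re\beta>0$ and $\av{|g|^2}\le1$,
\begin{equation}
|\Im\Phi|\le C\delta,\qquad \Phi(\ii\eta)\to0\quad\text{as }\eta\to\infty .
\label{eq:Phi}
\end{equation}
For a Wigner matrix with $V=0$, $\Phi'$ is to leading order the known correction to the mean Stieltjes transform~\cite{BY}.

\begin{lemma}
\label{lem:law}
There are constants $C$ and $0<\eps_0\le\frac1{10}$, depending only on the $K_q$, such that
\begin{align}
\|m-m_0\|_2&\le C\delta/\eta&&\text{for all }\eta>0,\label{eq:law}\\
|\E m-m_0-\Phi'|&\le C\eps\,\delta/\eta&&\text{whenever }\eps\le\eps_0 .\label{eq:mean}
\end{align}
\end{lemma}

\pf For real $x$ and $\lambda\ge1$ we have
\[
\Bigl|\frac1{x-\ii\eta}-\frac1{x-\ii\lambda\eta}\Bigr|\le(\lambda-1)\Im\frac1{x-\ii\lambda\eta}.
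\]
Integrating this against both spectral measures, and then using Eq.~\eqref{eq:mono}, we find
\begin{equation}
|m(\ii\eta)-m_0(\ii\eta)|\le b(\lambda\eta)\bigl[\lambda|U(\lambda\eta)|+2(\lambda-1)\bigr],\qquad
|U(\eta)|\le\lambda^2|U(\lambda\eta)|+2\lambda(\lambda-1).
\label{eq:compare}
\end{equation}

We first show that, if $\eps_0$ is small enough,
\begin{equation}
\Prob\bigl(|U(\eta)|>\tfrac1{40}\bigr)\le\eps(\eta)^{10}\qquad\text{whenever }\eps(\eta)\le\eps_0 .
\label{eq:tail}
\end{equation}
This is trivial for $\eta\ge9$, because $|U|\le2/\eta^2$. Put $\lambda_0=1.01$. By induction it suffices to prove it at a point $\eta$ with $\eps=\eps(\eta)\le\eps_0$, given that it holds at $\lambda\eta$ for all $\lambda\ge\lambda_0$. Taking $\lambda=\lambda_0$ in Eq.~\eqref{eq:compare} gives
\begin{equation}
\Prob\bigl(|U(\eta)|>\tfrac1{20}\bigr)\le\Prob\bigl(|U(\lambda_0\eta)|>\tfrac1{40}\bigr)\le\lambda_0^{-5}\eps^{10}.
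\label{eq:outer}
\end{equation}
Next, $|f|^2$ decreases with $\eta$ while $b$ increases, so Eq.~\eqref{eq:rtY} implies $t_i(\eta)\ge t_i(\lambda\eta)/\lambda$. If $t_i(\eta)<1/(2\lambda)$, then $|\xi_i|>\frac12$ at the point $\lambda\eta$. At that point, therefore, either $|U|>\frac1{40}$, or $|U_i|\le\frac14$ and $|Z_i|>\frac14$. For $\lambda\ge\lambda_0$, the induction hypothesis and Lemma~\ref{lem:Z} give
\[
\Prob\bigl(t_i(\eta)<1/(2\lambda)\bigr)\le C\eps(\lambda\eta)^{10}\le C\lambda^{-5}.
\]
Thus $\E t_i^{-4}\le L$ with $L$ independent of $\eps_0$, and Lemma~\ref{lem:main} applies at $\eta$.

Take $\phi(u)=\bar u\psi(u)$, where $0\le\psi\le1$ is smooth and supported in $|u|\le\frac1{10}$. Then $2|u|^2|\phi(u)|\le\frac15|u|^2\psi(u)$, so Lemma~\ref{lem:main} and Eq.~\eqref{eq:T} give
\begin{equation}
\E[|U|^2\psi(U)]\le C\eps^2\,\E[(|U|+\eps^2)J]+C\eps^{12}.
\label{eq:psi}
\end{equation}
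For each of the six values $s=4^{-j}/40$, $0\le j\le5$, fix such a $\psi$ that equals one on $s\le|u|\le\frac1{20}$ and vanishes on $|u|\le s/2$. If $\eps_0$ is small, $J=1$ implies $s/4<|U|\le1$. Writing $P(s)=\Prob(s<|U|\le\frac1{20})$, we deduce from Eqs.~\eqref{eq:outer} and~\eqref{eq:psi} that
\[
P(s)\le C\eps^2P(s/4)+C\eps^{12}.
\]
The six inequalities together give $P(\frac1{40})\le C\eps^{12}$, with $C$ independent of $\eps_0$. Adding Eq.~\eqref{eq:outer}, we obtain Eq.~\eqref{eq:tail} provided that $\lambda_0^{-5}+C\eps_0^2\le1$. This closes the induction, and also shows that Lemma~\ref{lem:main} applies whenever $\eps\le\eps_0$.

Now suppose $\eps\le\eps_0$. Equations~\eqref{eq:compare} and~\eqref{eq:tail} give $\Prob(|U|>3\lambda^2)\le\eps^{10}\lambda^{-5}$ for $\lambda\ge1$, and hence
\begin{equation}
\E\bigl[|U|^2\,\ind\{|U|>\tfrac1{40}\}\bigr]\le C\eps^{10}.
\label{eq:far}
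\end{equation}
Fix a smooth cutoff $0\le\chi\le1$ that equals one on $|u|\le\frac1{20}$ and is supported in $|u|\le\frac1{10}$. Equation~\eqref{eq:psi} with $\psi=\chi$, added to Eq.~\eqref{eq:far}, gives $\|U\|_2^2\le C\eps^2\|U\|_2+C\eps^4$. Thus $\|U\|_2\le C\eps^2$. This is Eq.~\eqref{eq:law} for $\eta\ge\eta_0$, where $\eta_0$ is defined by $\eps(\eta_0)=\eps_0$. For $\eta<\eta_0$, the first inequality of Eq.~\eqref{eq:compare} with $\lambda=\eta_0/\eta$ gives $\|m-m_0\|_2\le C\eta_0b(\eta_0)/\eta=C\eps_0^{-2}\delta/\eta$. So Eq.~\eqref{eq:law} holds for all $\eta$.

Finally, for $\eps\le\eps_0$, Lemma~\ref{lem:main} with $\phi=\chi$ gives $\E[(U-T)\chi(U)]=\Ord(\eps^3)$. Let $T_0$ be $T$ with $m'$ replaced by $m_0'$. It too is $\Ord(\eps^2)$. Because $V$ is arbitrary, Eq.~\eqref{eq:law} holds throughout the upper half-plane, and Cauchy's formula on a circle of radius $\eta/2$ gives $\E|m'-m_0'|\le C\delta/\eta^2$. Hence $\E|T-T_0|\le C\delta/(nb^2\eta^2)\le C\eps^4$. Removing the cutoff by Eq.~\eqref{eq:far}, we find $\E U=T_0+\Ord(\eps^3)$. The relations $g_i'=g_i^2/\beta$, $\beta'=-2\av{g^3}/\beta$, and $m_0'=1/\beta-1$ show that $bT_0=\Phi'$. Since $b\eps^2=\delta/\eta$, this is Eq.~\eqref{eq:mean}. \done

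\subsection{Counting the eigenvalues}

Integrating Eq.~\eqref{eq:law} over $\eta$ would lose a logarithm. For the mean we can avoid the loss, because the leading term in Eq.~\eqref{eq:mean} is an exact derivative. The function
\[
\Psi(y)=\frac12-\frac1\pi\Bigl(\arctan y+\frac y{1+y^2}\Bigr)
\]
satisfies $|\ind\{y\le0\}-\Psi(y)|\le C/(1+y^2)$. Also $\arctan(x/\eta_0)=\int_{\eta_0}^\infty x\,\dd\eta/(x^2+\eta^2)$. Setting $y=x/\eta_0$ and integrating over the spectrum, we get
\[
F_{V+W}(0)=\frac12-\frac1\pi\int_{\eta_0}^\infty\Re m(\ii\eta)\,\dd\eta
-\frac{\eta_0}\pi\Re m(\ii\eta_0)+\Ord\bigl(\eta_0\Im m(\ii\eta_0)\bigr),
\]
and likewise for $F_V^\boxplus(0)$ with $m_0$ in place of $m$. Since $\eta_0\Im m_0(\ii\eta_0)\le\delta/\eps_0^2$, the difference is
\begin{equation}
F_{V+W}(0)-F_V^\boxplus(0)=-\frac1\pi\int_{\eta_0}^\infty\Re(m-m_0)(\ii\eta)\,\dd\eta
+\Ord\bigl(\delta+\eta_0|m-m_0|(\ii\eta_0)\bigr).
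\label{eq:count}
\end{equation}
The last term has $L^2$ norm $\Ord(\delta)$ by Eq.~\eqref{eq:law}. By Eqs.~\eqref{eq:mean}, \eqref{eq:mono}, and~\eqref{eq:Phi}, the mean of the integral is
\[
-\Im\Phi(\ii\eta_0)+\Ord\Bigl(\delta\int_{\eta_0}^\infty\sqrt{\frac{\eta_0}\eta}\,\frac{\dd\eta}\eta\Bigr)=\Ord(\delta).
\]
This proves the first bound in Theorem~\ref{thm:add}.

For the second, note that $\eta_0\ge\delta$, because $\eta_0(\eta_0+1)\ge\delta/\eps_0^2$. By the resolvent identity, $m$ and $m_0$ differ from $\av{1/(v-z)}$ by at most $\eta^{-2}(n^{-1}\tr W^2)^{1/2}$ and $\eta^{-2}$ respectively, so $\|m-m_0\|_2\le2/\eta^2$. We use this for $\eta\ge1/\delta$ and Eq.~\eqref{eq:law} for $\delta\le\eta\le1/\delta$. The integral in Eq.~\eqref{eq:count} then has $L^2$ norm at most $C\delta\log(2/\delta)$. This completes the proof of Theorems~\ref{thm:add} and~\ref{thm:main}.

\section{Spectrum of the adjacency matrix}

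The matrix $A-B=\E A$ has rank one, so $|F_A-F_B|\le1/n\le\delta$. Both bounds of Theorem~\ref{thm:main} therefore hold for the adjacency matrix too.

One may prefer the simple graph in which distinct vertices are joined independently with probability $\min(1,\mu_{ij})$. Its adjacency matrix $\tilde A$ can be coupled to $A$ so that an off-diagonal element differs with probability at most $\mu_{ij}^2$, and a diagonal element with probability at most $\mu_{ii}$. The rank of a matrix is at most its number of nonzero elements, so with $\tilde k=\av{k^2}/c$ we obtain
\begin{equation}
\sup_x|\E F_{\tilde A}(x)-F(x)|\le C\delta+\frac{\tilde k^2+\tilde k}n .
\end{equation}

\section{Lower bounds and the effect of hubs}

We now examine how far the bound on $d_K$ can be improved.

\begin{theorem}
\label{thm:low}
(a) For each $L\ge1$ there is $a_L>0$ such that $d_K\ge a_L(1/c+1/n)$ whenever $c\ge1$ and $k_{\max}\le Lc$.

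(b) Let $\sqrt c\le k\le c$. The network with $n-1$ vertices of expected degree $k$ and one of expected degree $nc-(n-1)k$ has $d_K\ge a_1c/k^2-4/n$.

(c) For any degrees and any set $I$ of vertices, with $k_I=\sum_{j\in I}k_j$,
\begin{equation}
d_K\ge\frac1{2n}\Bigl[\sum_{i\in I}e^{-k_ik_I/(nc)}-(n-|I|)-1\Bigr].
\label{eq:atom}
\end{equation}
\end{theorem}

\pf (a) Put $X=B/\sqrt c$, $y_i=k_i/c$, and $\alpha=1/c+1/n$. Let $\nu_0$ be the distribution $p\boxtimes\rho_c$ rescaled in the same way as $X$. It is supported in $[-2L,2L]$. Let $e_q$ be $n^{-1}\E\tr X^q$ minus the $q$th moment of $\nu_0$. The element $X_{ij}$ has variance $y_iy_j/n$ and fourth cumulant $y_iy_j/(nc)$. Summing the three pairings and the cumulant term gives
\[
n^{-1}\E\tr X^4=2\av{y^2}+\av{y^2}^2/n+1/c .
\]
The first term is the fourth moment of $\nu_0$, and $\av{y^2}\ge1$, so $e_4\ge\alpha$.

For the sixth moment we sum over closed walks that use each of their edges at least twice. We have $\E|X_{ij}|^q\le C_L\alpha^{q/2-1}/n$ for $2\le q\le6$. The walks with $\ell\le3$ distinct edges and $v\le\ell+1$ distinct vertices thus contribute $\Ord(n^{v-\ell-1}\alpha^{3-\ell})$, which is $\Ord(\alpha)$ unless $\ell=3$ and $v=4$. Those remaining walks traverse a tree twice. If we drop the requirement that their vertices be distinct, their sum changes by $\Ord(1/n)$ and becomes the sum over noncrossing pairings that gives the sixth moment of $\nu_0$. Hence $|e_6|\le C_L\alpha$.

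Let $H(s)$ be the mean spectral mass of $X$ outside $[-s,s]$ minus that of $\nu_0$. Then $|H|\le2d_K$, $H(s)\ge0$ for $s\ge2L$, and $e_q=\int_0^\infty qs^{q-1}H(s)\,\dd s$. For $M\ge2L$ it follows that
\[
\alpha\le e_4\le2d_KM^4+M^{-2}\int_M^\infty6s^5H(s)\,\dd s\le4d_KM^4+C_L\alpha/M^2 .
\]
Choosing $M$ so that also $M^2\ge2C_L$ proves the claim.

(b) Compare with the network of $n$ vertices all having expected degree $k^2/c\ge1$, to which (a) applies with $L=1$. The two networks have the same values of $k_i$ divided by the square root of the mean degree, except at one vertex. Their modularity matrices can therefore be coupled to agree outside one row and column. Their Gaussian models from Section~\ref{sec:mod} likewise agree outside a fraction $1/n$ of the rows and columns. By Eq.~\eqref{eq:rank}, $\E F_B$ and $F$ each change by at most $2/n$.

(c) Let $N_0$ be the number of $i\in I$ with $A_{ij}=0$ for all $j\in I$. Its mean is the sum in Eq.~\eqref{eq:atom}. The corresponding columns of $A$ lie in a space of dimension $n-|I|$, so the kernel of $B$ has dimension at least $N_0-(n-|I|)-1$. Since $F$ is continuous, $d_K$ is at least half the jump of $\E F_B$ at zero. \done

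If $c\ge1$ and $k_{\max}\le Lk_{\min}$, Theorems~\ref{thm:main} and~\ref{thm:low}(a) determine the order of the error:
\begin{equation}
a_L\Bigl(\frac1c+\frac1n\Bigr)\le d_K\le CL^2\Bigl(\frac1c+\frac1n\Bigr).
\end{equation}
Part (b) shows that, for large $n$ and throughout the range $\sqrt c\le k_{\min}\le c$, no bound in terms of $c$ and $k_{\min}$ can have smaller order than $c/k_{\min}^2$. The reason is that hubs absorb edges. In that example a vertex of degree $k$ has only about $k^2/c$ edges to other vertices like itself.

\subsection{How large the degrees must be}

The same effect occurs without any single dominant hub. Give three quarters of the vertices expected degree $k_-$ and the rest $k_+\ge k_-$, and let $n$ and $k_-$ diverge. If $k_+/k_-^2\to0$, then $d_K\to0$ by Theorem~\ref{thm:main}. If instead $k_+/k_-^2\to\infty$, we take $I$ in Eq.~\eqref{eq:atom} to be the vertices of lower degree and find
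\begin{equation}
\liminf d_K\ge\tfrac12\bigl(\tfrac34-\tfrac14\bigr)=\tfrac14 ,
\end{equation}
although every expected degree tends to infinity. This does not contradict the weak limit theorems cited in the introduction, since the eigenvalues concerned collapse to zero on the scale $\sqrt c$ used there.

When most degrees share a common scale the criterion is exact. Suppose that, as $n\to\infty$, the empirical distribution of $k_i/k_*$ converges weakly, for some $k_*=k_*(n)$, to a probability distribution $\nu$ on $(0,\infty)$ with finite mean $\bar y$. (A vanishing fraction of hubs may still dominate $c$.) Then
\begin{equation}
d_K\to0\qquad\text{if and only if}\qquad k_*/\sqrt c\to\infty .
\end{equation}
Sufficiency is the last example of Section~\ref{sec:mod}. For necessity, pass to a subsequence on which $k_*^2/c\le K$, and take $I=\{i:k_i\le Mk_*\}$, where $M$ is not an atom of $\nu$. Along this subsequence Eq.~\eqref{eq:atom} gives
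\[
\liminf2d_K\ge\int_0^Me^{-K\bar yy}\,\dd\nu(y)-\nu\bigl((M,\infty)\bigr),
\]
which is positive for large $M$.

\section{Conclusions}

We have shown that, in the Poisson model, the free convolution formula of Nadakuditi and Newman gives the mean spectral distribution of every finite network to within $C(c/k_{\min}^2+1/n)$. The constant is unaffected by heavy tails and by gaps, edges, or cusps in the spectrum. For comparable degrees with $c\ge1$ the error has exact order $1/c+1/n$, and for widely spread degrees the formula can fail in Kolmogorov distance unless typical degrees are large compared with~$\sqrt c$.

Several questions remain. We do not claim that $\delta$ is the exact order of the error for every degree sequence, and it may well overestimate the error when many vertices have degree far below the mean. Nor do we claim that the mean-square bound in Theorem~\ref{thm:main} is optimal. Finally, our proof uses the independence of the edges, and it would be interesting to obtain the same rate for the configuration model with fixed degrees.

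\end{document}
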